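# Robust Mean Estimation Against Oblivious Adversaries: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** robust mean estimation, mean-shift contamination, phase estimation

## Abstract

We give a short, self-contained proof of Li's theorem on mean estimation when an adversary corrupts the samples *before* independent noise is added. Suppose that at most a quarter of the samples are corrupted, and that the noise is Gaussian or Laplace in $\mathbb R^d$ with identity covariance. For $0<\varepsilon\le1$ and any fixed failure probability, our algorithm estimates the mean within $\ell_2$ error $\varepsilon$. It uses $n=2^{O(d/\varepsilon^2)}$ samples in the Gaussian case and $n=\widetilde O(d^2/\varepsilon^4)$ samples in the Laplace case, and it runs in $O(nd\log n)$ time.

The algorithm starts from the median and repeats one explicit update at doubling frequencies, as in robust phase estimation. The analysis needs only Hoeffding's inequality and the intermediate value theorem.

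# Chapter 1. Introduction

## 1.1 Background

In Huber's contamination model [Hub64], an $\alpha$ fraction of the data comes from an arbitrary distribution. Every estimator of a Gaussian mean then has worst-case error $\Omega(\alpha)$, however large the sample is [DKK+18]. Li [Li23] showed that this barrier disappears in the *noise-oblivious* model, also called mean-shift contamination, where the outliers receive the same kind of noise as the inliers.

Li's proof divides the empirical characteristic function by the characteristic function of the noise. It then passes the quotient to the sparse Fourier transform of Price and Song [PS15]. Kalavasis, Kothari, Li, and Zampetakis [KKLZ26] develop this route further, with a new analysis of that transform.

Other approaches also start from the empirical characteristic function, which Jin and Cai [JC07] had used for a related problem. Kotekal and Gao [KG25] fit it over a whole interval of frequencies and obtain the minimax rate for one-dimensional Gaussians. Diakonikolas, Iakovidis, Kane, and Liu [DIKL26] treat general noise by searching over exponentially large covers of the means and the frequencies. Diakonikolas, Iakovidis, Kane, and Pittas [DIKP25] combine dimension reduction with a one-dimensional estimator, used as a black box. The last two works have better sample bounds in $d$ than Li's theorem, and we do not improve on those bounds.

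## 1.2 Our Results and Techniques

We prove the main theorem of [Li23] with explicit constants and an arbitrary failure probability.

**Theorem 1.1.** *Let $\alpha\le1/4$, $\varepsilon>0$, and $\delta\in(0,1)$. Let $K$ be the least nonnegative integer with $2^{-K}\le\varepsilon/\sqrt d$, and put $L=\ln(2d(K+1)/\delta)$. There is a deterministic algorithm that takes $n$ samples from the noise-oblivious model with corruption fraction $\alpha$ and arbitrary mean $\mu\in\mathbb R^d$. In each of the following cases, it runs in $O(nd\log n)$ time and, with probability at least $1-\delta$, returns $\hat\mu$ with $\|\hat\mu-\mu\|_2\le\varepsilon$.*

1. *The noise is $N(0,I)$ and $n\ge200\,e^{d/\varepsilon^2}L$.*
2. *The noise is $\mathrm{Laplace}(0,I)$ and $n\ge200\,\bigl(1+\frac d{2\varepsilon^2}\bigr)^2L$.*

For $\varepsilon\le1$ and $\delta$ constant or inverse polynomial in $d/\varepsilon$, these are the bounds of [Li23, Theorem 1.1]. The Gaussian case takes $2^{O(d/\varepsilon^2)}$ samples and time. The Laplace case takes $\widetilde O(d^2/\varepsilon^4)$ samples and $\widetilde O(d^3/\varepsilon^4)$ time.

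The idea is to look, in each coordinate, at the function
$$F_t(x)=\sum_{j=1}^n\sin\bigl(t(y_j-x)\bigr).$$
Symmetric noise multiplies the expectation of every term by the same factor, for inliers and outliers alike. When that factor is positive, the inliers outvote the outliers at the two points $\mu\pm\frac1{2t}$, so $F_t$ has a zero between them. Since $F_t$ is a sinusoid, its zeros are $\pi/t$ apart. An estimate within $1/t$ of $\mu$ therefore identifies the right zero, and moving to that zero halves the error bound. We then double $t$ and repeat.

The whole probabilistic argument is thus a check of the signs of $2(K+1)$ bounded sums per coordinate. It needs no sparse Fourier transform, deconvolution, covering argument, or uniform concentration bound. One proof covers both noise distributions.

Several ingredients are borrowed. The median start, the use of the characteristic function, and the reduction to coordinates follow [Li23]. Frequency doubling comes from phase estimation [Kit95, KLY15], and similar refinement steps occur inside sparse Fourier algorithms [CLW13, PS15]. The closest version we know is that of Ni, Li, and Ying [NLY23], who recover a dominant quantum eigenphase by choosing the nearest candidate at each scale. Sine scores appear in robust statistics in the work of Andrews [And74], and locating an M-estimator by the signs of its score is classical [Hub64]. Our contribution is to combine these ideas into a direct proof of Li's theorem.

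# Chapter 2. Preliminaries

## 2.1 Notations

A *median* of $y_1,\dots,y_n$ is any $m$ such that at least half of the $y_j$ are at most $m$ and at least half are at least $m$. We set $\operatorname{sign}(0)=0$, and $\arctan$ takes values in $(-\pi/2,\pi/2)$. Arithmetic operations, comparisons, and evaluations of $\sin$, $\cos$, and $\arctan$ take unit time.

## 2.2 Characteristic Function

A symmetric real random variable $\xi$ has characteristic function $\varphi(t)=\mathbb E[\cos(t\xi)]$, and $\mathbb E[\sin(t\xi)]=0$. The addition formula gives, for all real $a$ and $t$,
$$\mathbb E[\sin(a\pm t\xi)]=\varphi(t)\sin a.\tag{1}$$

As in [Li23], $\mathrm{Laplace}(0,I)$ is the distribution on $\mathbb R^d$ with characteristic function $(1+\|t\|_2^2/2)^{-1}$. Each coordinate $\xi$ of our two noise distributions is symmetric with variance one, and has the following standard properties.

| Noise | $\varphi(t)$ | $\Pr[-1<\xi<1]$ |
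|---|---|---|
| $N(0,I)$ | $e^{-t^2/2}$ | $0.68\ldots$ |
| $\mathrm{Laplace}(0,I)$ | $(1+t^2/2)^{-1}$ | $1-e^{-\sqrt2}=0.75\ldots$ |

## 2.3 Hoeffding's Inequality

**Fact 2.1** ([Hoe63])**.** *If $X_1,\dots,X_n\in[-1,1]$ are independent and $\sum_j\mathbb E[X_j]\ge\gamma n$ with $\gamma>0$, then $\Pr[\sum_jX_j\le0]\le e^{-n\gamma^2/2}$.*

## 2.4 Noise-Oblivious Contamination Model

**Definition 1** ([Li23])**.** *An adversary fixes $z_1,\dots,z_n\in\mathbb R^d$, at least $(1-\alpha)n$ of which equal $\mu$. Then i.i.d. noise vectors $\xi_1,\dots,\xi_n$ are drawn, and the algorithm receives the points $y_j=z_j+\xi_j$ in random order.*

Our algorithm does not depend on the order. If the adversary is randomized, we condition on its choice.

# Chapter 3. Algorithm for Robust Mean Estimation

## 3.1 One-Dimensional Case

**Algorithm.** Let $m_0$ be a median of the samples. For $k=0,\dots,K-1$, set
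$$m_{k+1}=m_k+2^{-k}\arctan\frac{\sum_j\sin\bigl(2^k(y_j-m_k)\bigr)}{\sum_j\cos\bigl(2^k(y_j-m_k)\bigr)},$$
or $m_{k+1}=m_k$ if the denominator is zero. Return $m_K$.

**Theorem 3.1.** *Let $d=1$ and $\alpha\le1/4$. Suppose the noise $\xi$ is symmetric, $\Pr[|\xi|<1]\ge1/2$, and $\varphi(2^k)\ge\beta$ for all integers $0\le k<K$, where $\beta\in(0,1]$. Then $|m_K-\mu|\le2^{-K}$ with probability at least $1-2(K+1)e^{-n\beta^2/200}$.*

The following lemma says that the inliers outvote the outliers.

**Lemma 3.2.** *Let $\alpha\le1/4$ and $b>0$, and let $f:\mathbb R\to[-1,1]$ be measurable. Suppose $\mathbb E[f(\xi)]\ge\frac7{15}b$, and $\mathbb E[f(z+\xi)]\ge-b$ for every $z$. Then $\sum_jf(y_j-\mu)>0$ except with probability $e^{-nb^2/200}$.*

*Proof.* The sum has expectation at least $\frac{3n}4\cdot\frac{7b}{15}-\frac n4\cdot b=\frac{nb}{10}$. Apply Fact 2.1. ∎

*Proof of Theorem 3.1.*

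**Preprocessing.** Apply Lemma 3.2 with $b=1$ to the two functions $f(u)=\operatorname{sign}(1\pm u)$. By symmetry, $\mathbb E[f(\xi)]\ge\Pr[|\xi|<1]\ge\frac12>\frac7{15}$. So, except with probability $2e^{-n/200}$, more samples lie above $\mu-1$ than below it, and more lie below $\mu+1$ than above it. In that case
$$|m_0-\mu|\le1.\tag{2}$$

**Two signs at each frequency.** Let $t=2^k$ with $0\le k<K$. Apply Lemma 3.2 with $b=\varphi(t)$ to the two functions $f(u)=\sin(\frac12\pm tu)$. Its hypotheses hold because (1) gives $\mathbb E[f(z+\xi)]=b\sin(\frac12\pm tz)$, and $\sin\frac12\ge\frac12-\frac1{48}>\frac7{15}$. So, except with probability $2e^{-n\beta^2/200}$, the function $F_t(x)=\sum_j\sin(t(y_j-x))$ satisfies
$$F_t\Bigl(\mu-\frac1{2t}\Bigr)>0>F_t\Bigl(\mu+\frac1{2t}\Bigr).\tag{3}$$

By the union bound, (2) and all $K$ instances of (3) hold with the probability claimed in the theorem. Fix any sample for which they hold. The rest of the proof is deterministic.

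**Halving the error.** We show by induction that $|m_k-\mu|\le2^{-k}$. The base case is (2). Suppose the claim holds for some $k<K$, and let $t=2^k$. Write $A$ and $B$ for the numerator and denominator in the update. The addition formula gives
$$F_t(m_k+u)=A\cos(tu)-B\sin(tu)\qquad\text{for all }u.\tag{4}$$

By (3) and the intermediate value theorem, $F_t$ has a zero $x$ with $|x-\mu|<\frac1{2t}$. For $u=x-m_k$ we have
$$|tu|<\tfrac12+1<\tfrac\pi2,$$
so (4) yields $A=B\tan(tu)$. If $B=0$, then $A=0$ and $F_t$ vanishes identically, contradicting (3). Hence $B\ne0$ and $tu=\arctan(A/B)$. This says that $m_{k+1}=x$, so $|m_{k+1}-\mu|<2^{-k-1}$. ∎

Note that the points in (3) do not depend on the data. This is why every round can reuse the same samples.

## 3.2 High-Dimensional Case

*Proof of Theorem 1.1.* Each coordinate of the data follows the one-dimensional model. Run the algorithm on each coordinate for $K$ rounds, and let $\hat\mu$ be the vector of outputs.

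Put $T=\sqrt d/\varepsilon$. By the choice of $K$, every frequency used is less than $T$. For both noise distributions, $\varphi$ is positive and decreasing on $[0,\infty)$, so Theorem 3.1 applies with $\beta=\varphi(T)$. Here $\beta^{-2}=e^{d/\varepsilon^2}$ for Gaussian noise, and $\beta^{-2}=(1+\frac d{2\varepsilon^2})^2$ for Laplace noise.

In both cases $n\ge200\beta^{-2}L$, so each coordinate fails with probability at most $2(K+1)e^{-L}=\delta/d$. By the union bound, with probability at least $1-\delta$,
$$\|\hat\mu-\mu\|_2\le\sqrt d\,2^{-K}\le\varepsilon.$$

Each coordinate takes $O(n\log n)$ time to sort and $O(n)$ time per round. Since $n\ge\beta^{-2}\ge1+T^2\ge2^K$, the total time is $O(nd\log n)$. ∎

# Chapter 4. Applications

The proof of Theorem 1.1 is complete. We record two further uses of the same argument.

## 4.1 Unknown Covariance

The algorithm never evaluates $\varphi$. A Gaussian or Laplace coordinate with variance less than one has larger values of $\varphi(t)$ and $\Pr[|\xi|<1]$ than those in Section 2.2. Theorem 1.1 therefore holds unchanged when all samples share an unknown noise covariance whose diagonal entries are at most one.

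## 4.2 Any Minority of Outliers

Increasing the frequency more slowly handles every fixed $\alpha<1/2$. For Gaussian noise this range is already covered by [KG25], and [NLY23] notes the analogous benefit of non-dyadic scales in phase estimation.

**Proposition 4.1.** *Fix a known $\alpha<1/2$, and let the noise be $N(0,I)$ or $\mathrm{Laplace}(0,I)$. For $0<\varepsilon\le1$ and $\delta\in(0,1)$, error $\varepsilon$ is achievable with probability $1-\delta$ from*
$$n=O_\alpha\Bigl(\varphi\bigl(\pi\sqrt d/\varepsilon\bigr)^{-2}\log\frac{2d}{\varepsilon\delta}\Bigr)$$
*samples, in $O_\alpha(nd\log n)$ time.*

*Proof.* Choose $\theta\in(\pi/3,\pi/2)$ with $\gamma=(1-\alpha)\sin\theta-\alpha>0$. Set
$$\rho=\pi/\theta-1>1,\qquad r_k=(1-\sin\theta)^{-1/2}\rho^{-k},\qquad t_k=\theta/r_{k+1}.$$
Let $K$ now be the least index with $r_K\le\varepsilon/\sqrt d$. Then $K=O_\alpha(\log(2d/\varepsilon))$, and $t_k=\theta\rho/r_k<\pi\sqrt d/\varepsilon$ for $k<K$.

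In each coordinate, start from a median $m_0$. Given $m_k$, write
$$\sum_je^{it_k(y_j-m_k)}=Re^{ia},\qquad R\ge0,\quad a\in(-\pi,\pi],$$
taking $a=0$ if $R=0$, and set $m_{k+1}=m_k+a/t_k$.

With $\sin\theta$ in place of $7/15$, the proof of Lemma 3.2 gives failure probability $e^{-n\gamma^2b^2/2}$. Apply this to $\operatorname{sign}(r_0\pm u)$, for which Chebyshev's inequality gives $\Pr[|\xi|<r_0]\ge\sin\theta$, and to $\sin(\theta\pm t_ku)$. For the stated $n$, with probability at least $1-\delta$, every coordinate satisfies
$$|m_0-\mu|\le r_0\qquad\text{and}\qquad F_{t_k}(\mu-r_{k+1})>0>F_{t_k}(\mu+r_{k+1})\quad(k<K).$$

Suppose $|m_k-\mu|\le r_k$. The sinusoid $F_{t_k}(x)=R\sin(a-t_k(x-m_k))$ crosses zero downward at some $x$ with $|x-\mu|<r_{k+1}$. At such a crossing, $t_k(x-m_k)\equiv a\pmod{2\pi}$. Since $|t_k(x-m_k)|<\theta(\rho+1)=\pi$, we get $x=m_{k+1}$. By induction, every coordinate ends with error at most $r_K\le\varepsilon/\sqrt d$. The time is $O(nd(K+\log n))$, and $K=O_\alpha(\log n)$ as before. ∎

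# Chapter 5. Future Work

Treating the coordinates separately makes the Gaussian sample size exponential in $d$. It would be interesting to find an equally elementary polynomial-time algorithm with the nearly linear dependence on $d$ obtained in [DIKP25]. Our argument also relies on the inliers being a majority, so it does not address the list-decodable questions raised in [Li23].
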